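# No Direction Rule Makes the Decomposed Relaxation Method with Exact Line Search Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's relaxation method for linear programming dualizes some of the constraints and raises the dual functional along directions read from Tucker tableaus. We show that this decomposition can by itself make the method slow. For each $k\ge4$ we construct a linear program with $m=6k+3$ variables, and a starting point, with the following properties. (i) If all constraints are dualized, some run reaches the optimum in three exact line searches. (ii) If only two designated constraints are dualized, *every* run with exact line search makes more than $2^{k-3}$ dual ascents before it reaches an optimal price vector or stops with tolerance $\varepsilon\le1$. This holds for all choices of levers, tableaus, priorities and intermediate tolerances. It extends to steps that end at arbitrary breakpoints and, with a smaller constant, to relaxation factors with boundedly many digits. Some condition on the stepsize is necessary. The data have exponentially many digits, and this too is necessary: for small $\varepsilon$, some run with steps to breakpoints always makes a number of ascents polynomial in the encoding length.

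KEYWORDS: Linear programming decomposition, dual ascent, elementary vector, lower bound, strong polynomiality.

## 1. Introduction

We study the linear program

$$\text{minimize } a^Tx\quad\text{subject to}\quad Ex=f,\quad Dx=b,\quad l\le x\le c, \tag{P}$$

where $x\in\mathbb R^m$, the matrix $E$ has $n$ rows, and $D$ has $n'-n$ rows. Pricing out the rows of $E$ gives the concave, piecewise linear dual functional

$$q(p)=p^Tf+\min\{(a-E^Tp)^Tx \mid Dx=b,\ l\le x\le c\}. \tag{1}$$

We write $q^*$ for its maximum, and call the minimization in (1) the *subproblem*. As in Tseng [14], we work under two assumptions.

**Assumption A:** (P) has a feasible solution.

**Assumption B:** At every $p$, the optimal multiplier $\phi(p)$ of the rows $Dx=b$ in the subproblem is unique.

Throughout, $\|\cdot\|$ is the maximum norm.

The relaxation method of [14] extends the methods of Bertsekas and Tseng [4], [15], in which $n'=n$. It moves $p$ along the projection of an elementary vector of the whole constraint system, and then solves the subproblem again up to a tolerance. The analysis in [14] gives finiteness but no bound in terms of the dimensions. Since the method has much freedom in choosing its directions, it is natural to ask whether a good rule would give a polynomial bound.

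Recent work on elementary directions makes this plausible. Natura [12] proved that, on any polyhedron, an optimal vertex can be reached by a strongly polynomial number of maximal steps along elementary vectors (circuits). The closest lower bounds we know that hold for all choices of circuits are those of Borgwardt, De Loera and Finhold [7] and of Black, Nöbel and Steiner [5]. They concern polygons and are linear in the number of edges. Borgwardt and Brugger [6] showed that the circuits of a projection need not be projections of circuits. For the relaxation method itself, [14] cites an example from [16] of a nonterminating run with $\varepsilon=0$, but one bad run does not exclude a good rule. Bach, Disser, Huiberts and Mosis [2] obtained an exponential bound for all pivot rules of the active-set method, using a nonlinear objective.

In this paper we show that, with decomposition and exact line search, no rule gives a polynomial bound. Two dualized rows suffice. This number is the least possible, since for $n=1$ one exact line search maximizes $q$. As in the lower bound of Allamigeon, Benchimol, Gaubert and Joswig for interior point methods [1], the count is exponential in the number of variables, and not in the encoding length.

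The dual functional of our example repeats one pattern at about $2^k$ geometrically spaced scales. Although there are exponentially many tableaus, they yield at most twelve directions up to scaling. To pass many scales in one step, the price vector would have to be very near one of twelve lines through the origin. A congruence satisfied by the breakpoints of $q$ keeps it away from them.

The rest of the paper proceeds as follows: in §2 we recall the method and describe the stepsizes covered; in §3 we construct the example; in §4 we examine its directions and breakpoints; in §5 we prove the lower bound; in §6 we show that it fails without decomposition, and also without a condition on the stepsize; in §7 we give upper bounds; and in §8 we conclude.

## 2. The Relaxation Iteration and the Precision of a Step

Let $H$ be the matrix with rows $E$ and $D$. For $y=(p,\eta)\in\mathbb R^{n'}$, define the reduced costs $r(y)=a-H^Ty$ and the full dual functional

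$$Q(y)=f^Tp+b^T\eta+\sum_j\min\{r_j(y)l_j,\ r_j(y)c_j\}.$$

Then $q(p)=\max_\eta Q(p,\eta)=Q(p,\phi(p))$. For $\varepsilon\ge0$ and $\delta\in[0,1)$, the pair $x,y$ satisfies *$(\varepsilon,\delta)$-complementary slackness*, or $(\varepsilon,\delta)$-CS, if $Dx=b$, $l\le x\le c$, and

$$r_j(y)>\varepsilon\Rightarrow x_j=l_j,\qquad r_j(y)<-\varepsilon\Rightarrow x_j=c_j,\qquad \|D^T(\eta-\phi(p))\|\le\varepsilon\delta .$$

The method maintains such a pair, and stops when $d=Ex-f$ is zero.

Call a nonzero $w=(u,\pi)\in\mathbb R^{n}\times\mathbb R^{n'-n}$ *elementary* if it is orthogonal to $n'-1$ linearly independent columns of $[-I\ \ H]$. We call the columns of $-I$ *unit columns*.

An iteration ([14], §5) selects a lever row $i$ with $d_i\neq0$ and a basis of $[-I\ \ H]$ containing unit column $i$, and then pivots. Each basis, or Tucker tableau, supplies the elementary vector that is orthogonal to the other basic columns and has $u_i=-\operatorname{sign}d_i$. With $v=H^Tw$, this vector is accepted if

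$$-u^Td+\sum_{|r_j(y)|\le\varepsilon}\min\{v_j(x_j-l_j),\ v_j(x_j-c_j)\}>0 . \tag{2}$$

The iteration then makes a *dual ascent* $p\leftarrow p+\lambda u$ and recomputes $x$ and $\eta$. An iteration that accepts no vector changes only $x$.

The stepsize may be any $\lambda\in[\varepsilon(1-\delta)/\theta(u),\lambda^*]$. Here $\lambda^*$ is an exact line search stepsize for $q$. The number $\theta(u)$ is the largest rate, over all $p$, at which a component of $r(p+\lambda u,\phi(p+\lambda u))$ changes with $\lambda$.

The only property of the directions used in our lower bound is that they come from elementary vectors. For upper bounds we need a converse.

**Proposition 1** Let $y=(p,\phi(p))$, and let $w=(u,\pi)$ be elementary with $Q(y+w)>Q(y)$. Suppose that $\varepsilon$ is smaller than every nonzero $|r_j(y)|$. Then, for any $x$ satisfying $(\varepsilon,\delta)$-CS with $y$, some lever and initial basis lead at once to a dual ascent along a positive multiple of $u$.

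**Proof:** For such $\varepsilon$, the left side of (2) is the directional derivative $Q'(y;w)$, which is positive by concavity. The sum in (2) is nonpositive, so $u_id_i<0$ for some $i$. Since $u_i\ne0$, unit column $i$ completes the $n'-1$ columns orthogonal to $w$ to a basis. Q.E.D.

Call $\beta$ a *breakpoint* if $\lambda\mapsto q(p+\lambda u)$ is not differentiable at $\beta$. The particular stepsizes named in [14] are $\lambda^*$, the least stepsize $\varepsilon(1-\delta)/\theta(u)$, and those found by walking along the breakpoints. To treat them together, fix any positive multiple $R$ of $840$. We say that an ascent from $p$ to $p'$ along $u$ has *precision* $h$, where $h\ge0$ is an integer, if

$$\|p'-(p+\omega\beta u)\|\le1\quad\text{for some breakpoint }\beta\text{ and some }\omega\in[0,2]\text{ with }R^h\omega\in\mathbb Z . \tag{3}$$

When $\omega=0$, no breakpoint is needed.

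A step to a breakpoint has precision 0. A step to a breakpoint, multiplied by a relaxation factor in $[0,2]$ with $h$ binary or decimal places, has precision $h$. Any prescribed rational factor in $[0,2]$ gives precision 1 for a suitable $R$. We show in §4 that on our example $\lambda^*$ has precision 0, as does the least stepsize when $\varepsilon\le1$.

## 3. The Example

Fix $k\ge4$, and put $N=2^k$, $L=R^{N-2}$, and $T_i=R^{2^i-1}$ for $i=1,\dots,k$. A *block* has nonnegative variables $s_1,\dots,s_k,\sigma_1,\dots,\sigma_k$. Its *load* and *cost* are

$$Y=1+\sum_i s_i,\qquad G=\sum_i\frac{1+T_i}{1+R}\,s_i ,$$

and its constraints are

$$T_i\sigma_i=T_i\Big(1+\sum_{\ell>i}s_\ell\Big)-Y-\sum_{\ell<i}T_\ell s_\ell,\qquad i=1,\dots,k. \tag{4}$$

The coefficients of $G$ are integers, because each $T_i$ is an odd power of $R$. Let $\mathcal B$ be the set of nonnegative solutions of (4).

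**Proposition 2**

(a) On $\mathcal B$ we have $0<s_i+\sigma_i\le Y$ for every $i$.

(b) Exactly $N$ points of $\mathcal B$ satisfy $s_i\sigma_i=0$ for all $i$, one for each choice of the set $\{i\mid s_i>0\}$. They can be labelled $V_0,\dots,V_{N-1}$ so that $V_j$ has load $R^j$. For $V_0,V_1,V_{N-2},V_{N-1}$ the sets are $\emptyset,\{1\},\{1,k\},\{k\}$.

(c) The least cost $g(Y)$ of a point of $\mathcal B$ with load $Y$ is finite exactly on $[1,R^{N-1}]$. It satisfies $g(1)=0$ and has slope $R^j$ on $[R^j,R^{j+1}]$ for $j=0,\dots,N-2$.

**Proof:** See Appendix A.

Parametric linear programs with exponentially many breakpoints are classical [11], and [2] uses a small formulation for equally spaced points on a parabola. We need geometric spacing. We obtain it by applying the reflection technique of Ben-Tal and Nemirovski [3] and of Kaibel and Pashkovich [10] to a hyperbola.

The problem $(P_k)$ has three blocks, indexed by $e=1,2,3$, with loads $Y_e$ and costs $G_e$. It also has three variables $z_1,z_2,z_3$. Let

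$$K=\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix},\qquad \alpha=(1,\ 3,\ R-5),\qquad \rho=\big(\tfrac15,\tfrac17,\tfrac1{11}\big).$$

The objective is $\sum_e\alpha_eG_e$. The dualized rows $Ex=f$ are

$$z_1-z_3=\tfrac1{13},\qquad z_2-z_3=\tfrac1{17}.$$

The rows $Dx=b$ are (4) for each block, together with three *linking rows*

$$Y_e-(Kz)_e=1+\rho_e,\qquad e=1,2,3 . \tag{5}$$

Every variable has bounds $0$ and $R^N$. By Proposition 2, no feasible point of the subproblem attains an upper bound. Thus $m=6k+3$, $n=2$ and $n'=3k+5$. The starting price vector is

$$p^0=L\cdot(R,\ R+2).$$

[Replacing $a$ by $a-E^Tp^0$ would move the start to the origin.]

Assumption A holds. Take $z=(\frac1{13},\frac1{17},0)$, so that (5) gives loads in $(1,2)$. In each block take the point of the segment $[V_0,V_1]$ with the required load. We call this solution $x^*$.

We will use one property of $K$ three times. Let $\mathcal L$ consist of the vectors

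$$(1,0,0),\qquad(1,-1,0),\qquad(1,-2,0),\qquad(3,-1,-1)$$

and all their coordinate permutations.

**Proposition 3** The solution space of any subset of the six equations $\Delta_i=0$, $(K\Delta)_i=0$ $(i=1,2,3)$ is spanned by members of $\mathcal L$.

**Proof:** Any two of the equations are independent. Up to symmetry, the pairs are $\{\Delta_2,\Delta_3\}$, $\{\Delta_3,(K\Delta)_3\}$, $\{\Delta_3,(K\Delta)_1\}$ and $\{(K\Delta)_2,(K\Delta)_3\}$. Their solution lines are spanned by the four listed vectors, in that order. The plane $(K\Delta)_1=0$ is spanned by $(1,-2,0)$ and $(1,0,-2)$. The coordinate planes and $\mathbb R^3$ are spanned by unit vectors. Q.E.D.

**Proposition 4** $(P_k)$ satisfies Assumption B. At every vertex of the feasible set of the subproblem, $4620\,z$ is an integer vector.

**Proof:** See Appendix B.

For any $p\in\mathbb R^2$ we write $p_3=-p_1-p_2$, and likewise for other vectors of $\mathbb R^2$. Eliminating the blocks gives

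$$q(p)=f^Tp+\min_{z\ge0}\Big\{\sum_e\alpha_e\,g(Y_e)-\sum_{i=1}^3p_iz_i\Big\}, \tag{6}$$

with the loads determined by (5). Let $\xi\in\mathbb R^3$ be the part of $\phi(p)$ belonging to the linking rows. The reduced cost of $z_i$ is $(K\xi)_i-p_i$, and every minimizer in (6) satisfies

$$\xi_e\in\alpha_e\,\partial g(Y_e),\qquad (K\xi)_i\ge p_i\ \text{ with equality if } z_i>0. \tag{7}$$

Conversely, any feasible $z$ that satisfies (7) with some $\xi$ is a minimizer. Since $Y_e>1$, we always have $\xi_e\ge\alpha_e$. Hence

$$\sum_{i=1}^3\big((K\xi)_i-p_i\big)=4\sum_e\xi_e\ \ge\ 4(R-1). \tag{8}$$

## 4. Ascent Directions and Breakpoints

Let $\mathcal N$ consist of the twelve vectors

$$(1,0),\ (0,1),\ (1,1),\ (1,-1),\ (2,1),\ (1,2),\ (1,-2),\ (2,-1),\ (3,2),\ (2,3),\ (3,1),\ (1,3),$$

and let $\chi=(1,3)$, so that $\chi_3=-4$. The following facts can be checked by inspection.

(F1) For each $\Delta\in\mathcal L$ there is a $\nu\in\mathcal N$ such that the linear form $\sum_{i=1}^3\Delta_ip_i$ equals $\pm\nu^Tp$ if $\Delta$ has a zero coordinate, and $\pm4\nu^Tp$ otherwise.

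(F2) The determinant of two distinct members of $\mathcal N$ has absolute value between 1 and 8. It therefore divides $R$.

(F3) For each $\nu\in\mathcal N$ we have $1\le|\nu^T\chi|\le11$ and $|\nu_1|+|\nu_2|\le5$.

**Proposition 5** If $(u,\pi)$ is elementary for $(P_k)$ and $u\neq0$, then $\nu^Tu=0$ for some $\nu\in\mathcal N$.

**Proof:** Write $\pi=(\zeta,\mu^1,\mu^2,\mu^3)$, where $\zeta$ belongs to the linking rows and $\mu^e$ to the rows (4) of block $e$. Consider the inner products of $(u,\pi)$ with the columns of $[-I\ \ H]$. Up to sign, eight of them are

$$u_1,\quad u_2,\quad \zeta_e\ \ (e=1,2,3),\quad u_i-(K\zeta)_i\ \ (i=1,2,3). \tag{9}$$

Each of the others is a linear form in a single pair $(\zeta_e,\mu^e)$.

Suppose that $(u',\zeta')\in\mathbb R^5$ annihilates every form in (9) that $(u,\zeta)$ annihilates. Extend it by $\mu'^e=(\zeta'_e/\zeta_e)\mu^e$ if $\zeta_e\ne0$, and by $\mu'^e=0$ otherwise. In the second case $\zeta_e'=0$, so in both cases $(\zeta_e',\mu'^e)$ is a multiple of $(\zeta_e,\mu^e)$. The extension is thus orthogonal to every column to which $(u,\pi)$ is orthogonal, and so it is a multiple of $(u,\pi)$. The vanishing forms in (9) therefore cut out a line in $\mathbb R^5$, and there are at least four of them.

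If $u_1=0$ or $u_2=0$, we are done. Otherwise the sets $I=\{i\mid u_i=(K\zeta)_i\}$ and $J=\{e\mid\zeta_e=0\}$ satisfy $|I|+|J|\ge4$. Requiring $\Delta$ to be supported on $I$ and $K\Delta$ on $J$ then imposes at most two equations. By Proposition 3, some $\Delta\in\mathcal L$ satisfies them. For this vector,

$$\sum_i\Delta_iu_i=\Delta^TK\zeta=(K\Delta)^T\zeta=0,$$

and (F1) gives the result. Q.E.D.

For the rest of §4 and §5, we scale each ascent direction so that $u=\pm(\nu_2,-\nu_1)$ with $\nu\in\mathcal N$. This does not affect (3), and it gives $\|u\|\le3$.

We can now verify the two claims made at the end of §2. Each linear piece of $q(p+\lambda u)$ has slope $u_1/13+u_2/17-\sum_iu_iz_i$, where $z$ comes from a vertex of the subproblem. By Proposition 4 this slope is not zero, since $4620$ is prime to $13$ and $17$. Hence *the exact line search stepsize is always a breakpoint*.

Next, for $p$ near $0$, condition (7) forces $z=0$. The optimal basis then consists of block columns, whose costs do not depend on $p$, so $\phi$ is constant near $0$. There the reduced cost of $z_i$ changes at rate $|u_i|$, which gives $\theta(u)\ge\|u\|$. Hence *the least stepsize moves $p$ by at most $\varepsilon$*. For $\varepsilon\le1$ it satisfies (3) with $\omega=0$.

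The next result is the key to the lower bound. A breakpoint far from the origin lies on a line whose offset is divisible by a high power of $R$ and has a prescribed residue modulo $R-1$.

**Proposition 6** Let $2\le j\le N-2$. Suppose that $\beta$ is a breakpoint of $q(p+\lambda u)$, and that $\hat p=p+\beta u$ satisfies $\|\hat p\|\ge R^j/10$. Then some $\nu\in\mathcal N$ satisfies

$$\nu^Tu\ne0,\qquad \nu^T\hat p\in R^{j-2}\mathbb Z,\qquad \nu^T\hat p\equiv\nu^T\chi\pmod{R-1}.$$

**Proof:** Let $\xi$ be the linking multiplier at $\hat p$, and let $z$ be a minimizer in (6). We first show that all three components of $\xi$ are large. Since $\hat p_1+\hat p_2+\hat p_3=0$, (7) gives

$$4\max_e\xi_e\ \ge\ \max_i\hat p_i\ \ge\ \|\hat p\|/2\ \ge\ R^j/20 .$$

So some block has $\xi_e/\alpha_e\ge R^{j-1}/80>R^{j-2}$, and its load is at least $R^{j-1}$. By (5), every load lies between $1+\sum_iz_i$ and twice this number. Every load therefore exceeds $R^{j-2}$, and

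$$\xi_e/\alpha_e\ge R^{j-2},\qquad e=1,2,3. \tag{10}$$

Let $I=\{i\mid (K\xi)_i=\hat p_i\}$. Let $J$ be the set of $e$ for which $\xi_e/\alpha_e$ is one of the slopes $1,R,\dots,R^{N-2}$. For $e\notin J$, condition (7) determines $Y_e$.

Since $\beta$ is a breakpoint, there are minimizers $z,z'$ with $\sum_iu_i(z_i-z_i')\ne0$. The vector $z-z'$ is supported on $I$, and $K(z-z')$ is supported on $J$. By Proposition 3, some $\Delta\in\mathcal L$ has these two support properties and satisfies $\sum_i\Delta_iu_i\ne0$.

By (8), $I\ne\{1,2,3\}$, so $\Delta$ has a zero coordinate. Take $\nu$ from (F1). Then $\nu^Tu\neq0$, and

$$\pm\nu^T\hat p=\Delta^TK\xi=\sum_{e\in J}(K\Delta)_e\,\xi_e . \tag{11}$$

For $e\in J$, the number $\xi_e$ is $\alpha_e$ times a power of $R$. By (10) it is divisible by $R^{j-2}$. It is also congruent to $\alpha_e$, and hence to $\chi_e$, modulo $R-1$. Since $K$ is symmetric and fixes $(\chi_1,\chi_2,\chi_3)$, the right side of (11) is congruent to

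$$\sum_e(K\Delta)_e\chi_e=\sum_i\Delta_i\chi_i=\pm\nu^T\chi ,$$

with the same sign as in (11). Q.E.D.

## 5. Estimating the Number of Dual Ascents

For $j\ge0$, define

$$\Lambda_j=\{\gamma\in R^j\,\mathbb Z^2\mid \gamma\equiv\chi \pmod{R-1}\}.$$

Note that $p^0\in\Lambda_{N-2}$. If $\gamma\in\Lambda_j$ and $\nu\in\mathcal N$, then $\nu^T\gamma$ is a multiple of $R^j$, and it is nonzero by (F3). Therefore

$$|\nu^T\gamma|\ge R^j . \tag{12}$$

Consider any run of the method on $(P_k)$ from $p^0$. Levers, bases, priorities and subproblem solutions are arbitrary, and $\varepsilon$ and $\delta$ may change at any time. Let $p^i$ be the price vector after $i$ dual ascents. Suppose that the first $t$ ascents have precisions $h_1,\dots,h_t$ with

$$\sum_{i=1}^t(4+h_i)\le N/2 . \tag{13}$$

Put $j_i=N-2-\sum_{\ell\le i}(3+h_\ell)$. By (13), $j_i\ge N/2-2+i\ge i+2$ for $i\le t$.

**Proposition 7** Under (13), $p^i$ is within distance $32^i$ of $\Lambda_{j_i}$ for $i=0,\dots,t$.

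**Proof:** The case $i=0$ is clear. Assume the claim for some $i<t$, and write $p=p^i$, $j=j_i$ and $h=h_{i+1}$. Choose $\gamma\in\Lambda_j$ with $\|p-\gamma\|\le32^i$. Since $j\ge i+2$, we have $32^i\le R^j/10$.

Let $u,\beta,\omega$ describe the next ascent as in (3). If $\omega=0$, the same $\gamma$ serves for $p^{i+1}$, because $\Lambda_j\subseteq\Lambda_{j_{i+1}}$.

Otherwise put $\hat p=p+\beta u$. By Proposition 5, some $\bar\nu\in\mathcal N$ is orthogonal to $u$. By (F3) and (12),

$$5\|\hat p\|\ \ge\ |\bar\nu^T\hat p|\ =\ |\bar\nu^Tp|\ \ge\ R^j-5\|p-\gamma\|\ \ge\ R^j/2 .$$

So Proposition 6 applies. Let $\nu$ be the vector it provides, and define

$$\beta'=\frac{\nu^T\hat p-\nu^T\gamma}{\nu^Tu},\qquad \gamma'=\gamma+\omega\beta'u .$$

The numerator of $\beta'$ is divisible by the coprime integers $R^{j-2}$ and $R-1$. The denominator divides $R$, by (F2). Since $R^h\omega$ is an integer,

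$$\omega\beta'\in(R-1)R^{j-3-h}\,\mathbb Z .$$

Thus $\gamma'\in\Lambda_{j_{i+1}}$.

Finally, $\beta=(\nu^T\hat p-\nu^Tp)/\nu^Tu$, so $|\beta-\beta'|\le5\|p-\gamma\|$. Using $\omega\le2$ and $\|u\|\le3$, we obtain

$$\|p^{i+1}-\gamma'\|\ \le\ 1+\|p-\gamma\|+30\|p-\gamma\|\ \le\ 32^{i+1}.$$

Q.E.D.

We can now prove the main result of the paper.

**Proposition 8** Under (13), the following hold.

(a) The dual gap satisfies

$$q^*-q(p^t)\ \ge\ R^{\,2N-7-2\sum_{i\le t}(3+h_i)}\ \ge\ R^{N-7}.$$

(b) If $\varepsilon\le1$, then no $x$ with $Ex=f$ satisfies $(\varepsilon,\delta)$-CS with $(p^t,\eta)$, for any $\eta$ and any $\delta\in[0,1)$.

Consequently, a run on $(P_k)$ from $p^0$ whose ascents all have precision $h$ makes more than $2^{k-1}/(4+h)$ ascents before it reaches an optimal price vector or stops with $\varepsilon\le1$. With exact line search, or with steps to arbitrary breakpoints, it makes more than

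$$2^{k-3}=2^{(m-21)/6}.$$

**Proof:** (a) Write $p=p^t$ and $j=j_t$. Proposition 7 and (12), with $\nu=(1,0)$, give $\|p\|\ge R^j/2$. Let $p_i$ be the largest of $p_1,p_2,p_3$. Then $p_i\ge R^j/4$ and $f^Tp\le p_i/2$.

In (6), set $z_i=R^{j-2}$ and let the other components of $z$ be zero. The loads are then at most $4R^{j-2}\le R^{N-1}$. Also $g(Y)\le Y^2/2$ and $\sum_e\alpha_e<R$. Hence

$$q(p)\ \le\ \frac{p_i}2+8R^{2j-3}-p_iR^{j-2}\ \le\ 8R^{2j-3}-\frac{R^{2j-2}}8\ \le\ -R^{2j-3}.$$

All costs are nonnegative, so $q^*\ge0$. This proves (a).

(b) Suppose that such an $x$ exists, and let $r=r(p,\phi(p))$. No upper bound is attained in the subproblem, so $r\ge0$. By $(\varepsilon,\delta)$-CS, every positive component of $x$ has reduced cost at most $\varepsilon+\varepsilon\delta\le2$ under $r$.

By (8), the three variables $z_i$ cannot then all be positive. With $Ex=f$, this forces $z=(\frac1{13},\frac1{17},0)$. So all loads are below 2, and by Proposition 2(a) so are all components of $x$. Therefore

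$$q^*-q(p)\ \le\ a^Tx-q(p)\ =\ r^Tx\ \le\ 4m\ <\ R^{N-7},$$

which contradicts (a). Q.E.D.

From (6) and the solution $x^*$, the initial gap is at most $R^{2N-1}$. With precision 0, part (a) therefore says that the gap after $t\le N/8$ ascents is at least $R^{-6(t+1)}$ times the initial gap. For exponentially many ascents, no rule does better than linear convergence.

## 6. Short Runs on the Example

We now show that the lower bound is caused by the decomposition. We first describe some elementary vectors explicitly. Put $p^*=(R,R+2)$.

For $\tau\in[1,L]$, fix an optimal multiplier $\mu(\tau)$ of the rows (4) in the problem of minimizing $G-\tau Y$ over $\mathcal B$. The resulting reduced costs are nonnegative, and they vanish on the support of every minimizer. Let $\eta(\xi)$ have linking part $\xi$ and block parts $\alpha_e\mu(\xi_e/\alpha_e)$. If (7) holds for $p$, $\xi$ and some feasible $z$, then $\phi(p)=\eta(\xi)$ by Assumption B.

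A *move in block $e$* replaces $(p,\eta(\xi))$ by $(p',\eta(\xi'))$, subject to three conditions:

1. $\xi'$ differs from $\xi$ exactly in component $e$.
2. $p_i'-p_i=(K(\xi'-\xi))_i$ for $i=1,2$.
3. Some $k$ independent columns of block $e$ have zero reduced cost at both points.

The difference of the two points is orthogonal to those $k$ columns, to the columns of $z_1$ and $z_2$, and to the $2k+2$ unit columns for the rows (4), (5) of the other two blocks. These $3k+4=n'-1$ columns are independent. Hence *the difference is elementary*.

**Proposition 9** Suppose that all rows of $(P_k)$ are dualized, and that the method starts at $(p^0,\phi(p^0))$. For all sufficiently small $\varepsilon$, some run reaches an optimal primal dual pair after three dual ascents with exact line search.

**Proof:** The dual functional is now $Q$. Conditions (7) hold at $p^0$ with $\xi=L\alpha$ and $z=(L,L,0)$, because all three loads lie in $(L,RL)$. So $\phi(p^0)=\eta(L\alpha)$.

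Take the blocks in any order, and lower each $\xi_e$ in turn from $L\alpha_e$ to $\alpha_e$, keeping $p_i=(K\xi)_i$ for $i=1,2$. This gives four points, at all of which $r\ge0$. The last has price vector $p^*$.

For $\tau=1$ the minimizers include $V_0$ and $V_1$. For $\tau=L$ they include $V_{N-2}$ and $V_{N-1}$. By Proposition 2(b), the columns of $s_1,\sigma_1,\dots,\sigma_{k-1}$ have zero reduced cost in both cases. Together with the column of $\sigma_k$, they form a nonsingular matrix on the $k+1$ rows (4), (5) of the block. So each step is a move in a block.

The reduced cost of $\sigma_k$ is zero after the move. It is positive before the move, since otherwise this nonsingular matrix would force $\xi_e'=\xi_e$.

Since $x^*$ is feasible,

$$Q(y)=a^Tx^*-r(y)^Tx^*+R^N\sum_j\min\{0,r_j(y)\}.$$

The support of $x^*$ consists of $z_1,z_2$ and the variables $s_1,\sigma_1,\dots,\sigma_k$ of each block. On this support, a move changes only the reduced cost of $\sigma_k$ in the moving block. Hence $Q$ strictly increases up to the end of the move. Beyond the end, that reduced cost is negative and $Q$ is strictly smaller, because every component of $x^*$ is below $R^N$.

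Each move is thus an exact line search, and Proposition 1 realizes it as a dual ascent. At the last point $r\ge0$ and $r^Tx^*=0$. So this point and $x^*$ are optimal, and the third ascent may return $x^*$. Q.E.D.

The next result shows that the stepsizes in Proposition 8 cannot be left entirely free. Its first stepsize is chosen with knowledge of $p^*$.

**Proposition 10** For all sufficiently small $\varepsilon$, the decomposed method with unrestricted stepsizes has a run on $(P_k)$ that goes from $p^0$ to $p^*$ in two ascents.

**Proof:** Use first the elementary vector of the move in block 2 above, whose price direction is $-(1,2)$. Stop at

$$p^1=p^0-2(L-1)(1,2)=p^*+(R-2)(L-1)(1,1).$$

Conditions (7) hold at $p^1$ with

$$z=(L-\tfrac{12}{11},\,0,\,0),\qquad \xi=(L,\ 3L,\ (R-7)L+2),$$

where $Y_3=L$ and $Y_1,Y_2\in(L,RL)$. The supergradient $(f_1-z_1,f_2)$ of $q$ at $p^1$ has positive inner product with $-(1,2)$. So this step does not exceed $\lambda^*$.

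Now lower $\xi_3,p_1,p_2$ by one each. Conditions (7) still hold with the same $z$, and $Q$ increases by $z_1-f_1-f_2>0$. At both points, the support of $V_{N-2}$ in block 3 has zero reduced cost. Its $k$ columns are independent, since $V_{N-2}$ is the only point of $\mathcal B$ with that support. This is therefore a move in block 3. Proposition 1 gives an ascent along $-(1,1)$, and exact line search reaches $p^*$. Q.E.D.

## 7. Upper Bounds

The data of $(P_k)$ have exponentially many digits. The next result shows that this cannot be avoided in a bound that covers all directions and all steps to breakpoints. It also shows that, for fixed $n$, the order $2^{\Theta(m)}$ is the right one. [Assumption B makes the rows of $D$ independent, so $n'\le n+m$.] The proof adapts the standard argument by greedy augmentation and rounding (cf. [8], [9]).

**Proposition 11** Let (P) satisfy Assumptions A and B, with $l_j<c_j$ for all $j$, and let the method start at any $(p^0,\phi(p^0))$. For all sufficiently small $\varepsilon$, there is a run, with every step ending at a breakpoint, that reaches an optimal price vector in at most $(n'+1)3^m$ dual ascents. If the data and $p^0$ are rational, the number of ascents in this run is also bounded by a polynomial in their encoding length.

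**Proof:** See Appendix C.

## 8. Conclusion and Extensions

With two dualized rows, small $\varepsilon$ and steps to breakpoints, the best possible run of the relaxation method makes $2^{\Theta(m)}$ dual ascents in the worst case. Its length is nevertheless polynomial in the encoding length. On our example three ascents suffice without decomposition, so eliminating the multipliers of $Dx=b$ accounts for the entire loss.

Propositions 7 and 8 use neither the test (2) nor the monotonicity of $q$. They therefore also cover variants that overrelax or temporarily decrease $q$, provided that the directions come from elementary vectors and the steps satisfy (3) and (13).

Our subproblem has three blocks of growing size. We do not know whether a similar bound holds when $Dx=b$ consists of generalized upper bound constraints, as in the multicommodity application of [14].

## Appendix A

Here we prove Proposition 2.

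Let $U_j=(R^{-j},R^j)$. Define the linear maps

$$F_i(X,Z)=(Z/T_i,\ T_iX),\qquad \psi_i(X,Z)=X-Z/T_i .$$

Then

$$F_iW-W=\psi_i(W)\,(-1,T_i),\qquad F_iU_j=U_{2^i-1-j}.$$

Moreover, $0<\psi_i(U_j)\le1$ for $0\le j<2^{i-1}$.

Given a point of $\mathcal B$, put

$$W_i=\frac1Y\Big(1+\sum_{\ell>i}s_\ell,\ \ Y+\sum_{\ell\le i}T_\ell s_\ell\Big),\qquad i=0,\dots,k. \tag{A.1}$$

Then $W_0=U_0$ and $W_i=W_{i-1}+(s_i/Y)(-1,T_i)$. Row $i$ of (4) is equivalent to

$$s_i+\sigma_i=Y\psi_i(W_{i-1}). \tag{A.2}$$

We claim that $W_i\in\operatorname{conv}\{U_j\mid0\le j<2^i\}$. Suppose that this holds for $i-1$. Then (A.2) gives $0<s_i+\sigma_i\le Y$. With $\kappa_i=s_i/(s_i+\sigma_i)\in[0,1]$, we have

$$W_i=(1-\kappa_i)W_{i-1}+\kappa_iF_iW_{i-1}. \tag{A.3}$$

This proves the claim, and with it (a).

Conversely, given $\kappa\in[0,1]^k$, define $W_i$ by (A.3) from $W_0=U_0$. Let $1/Y$ be the first coordinate of $W_k$, and set

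$$s_i=\kappa_iY\psi_i(W_{i-1}),\qquad \sigma_i=(1-\kappa_i)Y\psi_i(W_{i-1}).$$

Summing the increments of the first coordinate gives $Y=1+\sum_is_i$. Then (A.1) and (A.2) follow. So $\kappa$ parametrizes $\mathcal B$ bijectively.

The points with $s_i\sigma_i=0$ for all $i$ are those with $\kappa\in\{0,1\}^k$. For these, stage $i$ either keeps the current index $j$ or replaces it by $2^i-1-j$. Hence $W_k$ takes each of the values $U_0,\dots,U_{N-1}$ exactly once, and $W_k=U_j$ gives $Y=R^j$. The four sets in (b) are read off from this rule.

Finally, put $Z=1+(R+1)G=Y+\sum_iT_is_i$, so that $W_k=(1/Y,\,Z/Y)$. Write $W_k=\sum_j\vartheta_jU_j$ as a convex combination. Then

$$(1,Y,Z)=\sum_j\vartheta_jYR^{-j}\,(1,R^j,R^{2j}).$$

So $(Y,Z)$ lies in the convex hull of the points $(R^j,R^{2j})$. Each of these points is attained, at $V_j$. The lower boundary of the hull has slope $(R+1)R^j$ on $[R^j,R^{j+1}]$, which proves (c). Q.E.D.

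## Appendix B

Here we prove Proposition 4.

Let $x$ be feasible for the subproblem. By Proposition 2(a), each block has at least $k$ positive variables. Let $J$ be the set of blocks with more than $k$, and let $I=\{i\mid z_i>0\}$. By Proposition 2(b), $Y_e$ is an integer for $e\notin J$.

Suppose that $|I|+|J|\le2$. By Proposition 3, some $\Delta\in\mathcal L$ has $\Delta_e=0$ for $e\in J$ and $(K\Delta)_i=0$ for $i\in I$. Then $\Delta^TKz=0$, and (5) gives

$$\frac{\Delta_1}5+\frac{\Delta_2}7+\frac{\Delta_3}{11}=\sum_{e\notin J}\Delta_e(Y_e-1)\in\mathbb Z .$$

This is impossible for a nonzero integer vector with $\|\Delta\|\le3$. So $|I|+|J|\ge3$, and $x$ has at least $3k+3$ positive components.

No upper bound is attained, so at a vertex the columns of $D$ for the positive components are independent. Since $D$ has $3k+3$ rows, these columns form a basis, and $|I|+|J|=3$. Every optimal multiplier gives zero reduced cost to the basis of an optimal vertex. This proves Assumption B.

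At a vertex, the rows (5) with $e\notin J$ form a square system for $(z_i)_{i\in I}$, with right side in $\frac1{385}\mathbb Z$. Every square submatrix of $K$ has determinant of absolute value $1$, $2$, $3$ or $4$. By Cramer's rule, $12\cdot385\,z=4620\,z$ is an integer vector. Q.E.D.

## Appendix C

Here we prove Proposition 11.

We use the conformal decomposition theorem ([13]; see also [12], Lemma 2.2). Applied to the row space of $[-I\ \ H]$, it says the following. Every nonzero $w\in\mathbb R^{n'}$ is a sum of at most $n'$ elementary vectors $w^i$ such that each nonzero component of $(w^i,H^Tw^i)$ has the sign of the corresponding component of $(w,H^Tw)$.

Our run keeps $y=(p,\phi(p))$ and uses two kinds of step. It is finite and does not depend on $\varepsilon$. So for small $\varepsilon$, Proposition 1 realizes every step, and every stepsize exceeds the least one allowed.

*Greedy step.* Suppose that $p$ is not optimal. Let $y^*$ maximize $Q$, and decompose $y^*-y$ as above. The function $Q$ is a sum of concave functions of single components of $(y,H^Ty)$. Increments of a concave function in a common direction are subadditive, so

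$$\sum_i\big(Q(y+w^i)-Q(y)\big)\ \ge\ q^*-q(p).$$

Some $w^i=(u,\pi)$ therefore satisfies

$$q(p+u)\ \ge\ Q(y+w^i)\ \ge\ q(p)+\frac{q^*-q(p)}{n'} .$$

Step to the first maximizer of $q$ along $u$. This is a breakpoint, and the gap is multiplied by at most $1-1/n'$.

*Rounding step.* Let $J=\{j\mid r_j(y)=0\}$ and $S=\{w\mid (H^Tw)_J=0\}$. Near $y$, the function $Q$ is affine on $y+S$. Call $y$ *settled* if it is constant there.

Suppose that $y$ is not settled. By the decomposition theorem, $S$ is spanned by elementary vectors, so $Q$ increases along some elementary $w=(u,\pi)\in S$. Move to the first $\lambda_1>0$ at which a further reduced cost $r_j$ vanishes. Such a value exists because $Q$ is bounded above. This step lowers $\dim S$.

A solution $x$ of the subproblem at $p$ stays complementary to $y+\lambda w$ on $[0,\lambda_1]$. On this interval, therefore, $\phi(p+\lambda u)=\phi(p)+\lambda\pi$ and $q$ strictly increases. In particular $\lambda_1\le\lambda^*$.

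To see that $\lambda_1$ is a breakpoint, suppose that $q$ were affine on $[0,\lambda_2]$ with $\lambda_2>\lambda_1$. Then $x$ would solve the subproblem on this whole interval. The dual vectors complementary to $x$ form a convex set, so Assumption B would make $\phi$ affine on the interval. Then $r_j$ would take both signs while complementary to $x$. This forces $l_j=x_j=c_j$, a contradiction.

The run first makes at most $n'$ rounding steps to reach a settled point. While that point is not optimal, it makes one greedy step and settles again.

At a settled point, the value of $Q$ depends only on the sign pattern of $r(y)$. It is the constant value, on $\{y\mid r_J(y)=0\}$, of the affine function determined by that pattern. The values at successive settled points strictly increase, so the run visits at most $3^m$ of them. This gives the first bound.

For rational data, $q^*$ and all settled values have polynomial encoding length. The gap at a settled point is thus zero or at least $2^{-\mathrm{poly}}$, while the initial gap is at most $2^{\mathrm{poly}}$. The contraction in the greedy step gives the second bound. Q.E.D.

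## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M., "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," *SIAM J. Applied Algebra and Geometry*, Vol. 2, pp. 140–178 (2018).

[2] Bach, E., Disser, Y., Huiberts, S. and Mosis, N., "An Unconditional Lower Bound for the Active-Set Method in Almost-Linear Programming," arXiv:2507.16648; preliminary version in *Proceedings of SODA* (2026).

[3] Ben-Tal, A. and Nemirovski, A., "On Polyhedral Approximations of the Second-Order Cone," *Mathematics of Operations Research*, Vol. 26, pp. 193–205 (2001).

[4] Bertsekas, D. P. and Tseng, P., "Relaxation Methods for Minimum Cost Ordinary and Generalized Network Flow Problems," *Operations Research*, Vol. 36, pp. 93–114 (1988).

[5] Black, A. E., Nöbel, C. and Steiner, R., "Short Circuit Walks in Fixed Dimension," arXiv:2510.01916 (2025).

[6] Borgwardt, S. and Brugger, M., "Circuits in Extended Formulations," arXiv:2208.05467 (2022).

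[7] Borgwardt, S., De Loera, J. A. and Finhold, E., "Edges vs Circuits: A Hierarchy of Diameters in Polyhedra," arXiv:1409.7638 (2014).

[8] De Loera, J. A., Hemmecke, R. and Lee, J., "On Augmentation Algorithms for Linear and Integer-Linear Programming: From Edmonds–Karp to Bland and Beyond," *SIAM J. Optimization*, Vol. 25, pp. 2494–2511 (2015).

[9] De Loera, J. A., Kafer, S. and Sanità, L., "Pivot Rules for Circuit-Augmentation Algorithms in Linear Optimization," *SIAM J. Optimization*, Vol. 32, pp. 2156–2179 (2022).

[10] Kaibel, V. and Pashkovich, K., "Constructing Extended Formulations from Reflection Relations," in *Proceedings of IPCO* (2011).

[11] Murty, K. G., "Computational Complexity of Parametric Linear Programming," *Mathematical Programming*, Vol. 19, pp. 213–219 (1980).

[12] Natura, B., "Circuit Diameter of Polyhedra is Strongly Polynomial," arXiv:2602.06958 (2026).

[13] Rockafellar, R. T., "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, pp. 104–127 (1969).

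[14] Tseng, P., "Relaxation Method for Large Scale Linear Programming using Decomposition," Report LIDS-P-1791, MIT (1988).

[15] Tseng, P. and Bertsekas, D. P., "Relaxation Methods for Linear Programs," *Mathematics of Operations Research*, Vol. 12 (1987).

[16] Tseng, P., "Relaxation Methods for Monotropic Programming Problems," Ph.D. Thesis, MIT (1986).
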